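\documentclass[11pt,fleqn,amsmath,amssymb,physrev]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimal stimulation power for feedback desynchronization\\
in a population of noisy phase oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global feedback can desynchronize coupled oscillators with a stimulus that fades
once the mean field is suppressed. In a finite noisy population, however, the
stimulus never vanishes, and one must ask how small it can be made.
We answer this question for $N$ globally coupled phase oscillators with
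independent noise, bounded natural frequencies, and smooth coupling and phase
sensitivity functions. Suppose that the asynchronous state is unstable and that
explicit nondegeneracy conditions hold. Then the least mean power with which any
causal stimulus can maintain this state, over times between $N$ and $e^{cN}$, is
of order $N^{-1/\ell}$. Here $\ell$, assumed finite, is the least integer such
that every unstable harmonic is a sum of at most $\ell$ harmonics of the phase
sensitivity function. For $\ell=1$, we find the exact constant and show that
linear feedback attains it. For $\ell\ge2$, no smooth vanishing feedback removes
the linear instability, yet the optimal order is attained by charge-balanced
pulses whose amplitudes are fractional powers of the mean fields. For
sufficiently fast oscillators whose phase sensitivity is extremal only on a null
set, the same law holds from every initial state and over infinite time, for the
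sum of the power and the squared synchronization level.
\end{abstract}
\maketitle

\section{Introduction}

Populations of interacting oscillators readily develop a collective rhythm
\cite{Kuramoto,PRK}. This rhythm can be harmful. Excessive neuronal synchrony
accompanies Parkinson's disease \cite{Hammond}, and the side effects of deep
brain stimulation have prompted a long search for weak desynchronizing stimuli
\cite{Tass}.

Global feedback is a leading candidate, because the stimulus can decay together
with the mean field. Delayed \cite{RP}, filtered \cite{Tukhlina}, nonlinear
\cite{PHT}, pulsatile \cite{Popovych,Mau}, and event-triggered \cite{Yang}
schemes have been proposed. Ozawa and Kori \cite{OK} obtained phase diagrams for
the Sakaguchi--Kuramoto model with a sinusoidal phase sensitivity function and
linear feedback. They found the smallest gain that stabilizes the asynchronous
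state and offered their scheme as a benchmark for more elaborate designs. They
also noted that higher harmonics are prominent in some experimental systems.
Such harmonics in the coupling can split a population into clusters \cite{Okuda}.

General control methods typically require the input to act directly on each mode
to be controlled. This is so in synchronization engineering \cite{Kori} and in
the convergence and exact reachability theorems for uncoupled populations in
\cite{Kuritz,Ito}. Kalise, Moschen, and Pavliotis \cite{KMP} stabilize
McKean--Vlasov equations locally by choosing enough inputs to make the
linearization stabilizable. A recent study \cite{Swarm} shows that such feedback
keeps $N$ particles near the target for an exponentially long time. These works
leave two questions open. How weak can the stimulus be if every causal strategy
is allowed? Is vanishing stimulation still possible when the phase sensitivity
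function lacks an unstable harmonic?

In this paper, we answer both questions for noisy phase oscillators with bounded
frequencies and smooth coupling and phase sensitivity functions. We assume two
nondegeneracy conditions, stated in Sec.~\ref{sec:class}. The answers depend on
one integer $\ell$, the number of harmonics of the phase sensitivity function
that must be added to reach every unstable harmonic. For finite $\ell$, we prove
that
(i) no stimulus, even one that knows every phase, maintains asynchrony with a
power of smaller order than $N^{-1/\ell}$;
(ii) a feedback made of charge-balanced pulses attains this order for
exponentially long times, starting from the asynchronous state; and
(iii) for $\ell=1$, linear feedback is asymptotically optimal, including the
constant. For identical noisy Sakaguchi--Kuramoto oscillators, the optimum is the
feedback of \cite{OK} at twice its Hopf threshold.
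Finally, we show that the law survives small perturbations of the phase
sensitivity, and we extend it to arbitrary initial states for sufficiently fast
oscillators.

Several ingredients come from control theory. We use a homogeneous approximation
\cite{Hermes} and the power series method \cite{Coron}. Missing directions are
recovered by waiting for the unstable modes to rotate, as in \cite{Brammer,CC}.
A H\"older-continuous feedback of a related type was constructed for the
Korteweg--de Vries equation in \cite{CRX}. The linear feedback in (iii) is the
classical minimum-energy regulator \cite{KS}. To our knowledge, the law
$N^{-1/\ell}$ and the lower bounds for the nonlinear $N$-oscillator system are
new.

\section{Model}\label{sec:model}

We consider, for $j=1,\dots,N$,
\begin{align}
d\theta_j=\Big[\omega_j+\frac1N\sum_{m=1}^N\Gamma(\theta_j-\theta_m)
+Z(\theta_j)u(t)\Big]dt+\sqrt{2D}\,dW_j. \label{eq:model}
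\end{align}
Here $D>0$ and the $W_j$ are independent Brownian motions. The coupling function
$\Gamma$ and the phase sensitivity function $Z$ are real, $C^\infty$, and
$2\pi$-periodic. Angle brackets denote the average over a phase, and we write
$Z_k=\langle Ze^{\ii k\theta}\rangle$ and
$\Gamma_k=\langle\Gamma e^{\ii k\theta}\rangle$. We absorb $\Gamma_0$ into the
frequencies, so $\Gamma_0=0$. The frequencies $\omega_j$ are deterministic and
lie in a compact interval $I$ of positive length. Their empirical distribution
$g_N$ converges weakly to a probability measure $g$. Identical frequencies are
allowed.

A \emph{stimulus} $u$ is any real, locally square-integrable process that is
progressively measurable for a filtration in which $(W_j)$ is a Brownian motion.
It may therefore use the whole history of all phases, with any nonlinearity,
delay, or randomization. For an integer time horizon $T$, we write
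\begin{align}
\overline{X}=\frac1T\int_0^T\E X(t)\,dt
\end{align}
and call $\overline{u^2}$ the \emph{power} of the stimulus.

The order parameters and the synchronization level are
\begin{align}
r_k=\frac1N\sum_{j=1}^Ne^{\ii k\theta_j},\qquad
S=\Big(\sum_{k\ge1}k^{-8}|r_k|^2\Big)^{1/2}.
\end{align}
The weights are chosen for convenience. The level $S$ tends to zero exactly when
the phase distribution tends weakly to the uniform one. Unlike $|r_1|$, it
detects clusters.

Given a tolerance $\eta>0$, we define the \emph{minimal power}
\begin{align}
P_N(T)=\inf\Big\{\overline{u^2}:\
\Prob\big(S(t)\le\eta\text{ for all }t\le T\big)\ge1-1/N\Big\},
\label{eq:PN}
\end{align}
where the initial phases are independent and uniform. Below, $c$ and $C$ are
positive constants that may depend on the model and on $\eta$. They do not depend
on $N$, $T$, or the initial state, nor, in the lower bounds, on the stimulus.
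A star denotes complex conjugation.

\section{Effect of feedback on the unstable modes}

\subsection{Classification of unstable modes}\label{sec:class}

For $u=0$ and $N\to\infty$, the linear stability of the asynchronous state is
governed by the dispersion relations \cite{SM,CD}
\begin{align}
\ii k\Gamma_k\int\varphi_\lambda\,dg=1,\qquad
\varphi_\lambda(\omega)=\frac1{\lambda+Dk^2-\ii k\omega}. \label{eq:disp}
\end{align}
A \emph{mode} is a solution $(k,\lambda)$ with $k\ne0$ and $\re\lambda\ge0$.
There are finitely many modes, and they come in pairs $(k,\lambda)$ and
$(-k,\lambda^*)$. Our first assumption is the following.

\medskip\noindent\textbf{(H1)} There is at least one mode. Every mode is a simple
root with $\re\lambda>0$, and different modes have different $\lambda$.

\medskip\noindent
In particular, no $\lambda$ is real, and we may label the modes by $\lambda$. The
amplitude of a mode is the weighted mean field
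\begin{align}
\xi_\lambda=\frac1N\sum_{j=1}^N\varphi_\lambda(\omega_j)e^{\ii k\theta_j}.
\end{align}
For identical oscillators, $\lambda=\ii k\omega-Dk^2+\ii k\Gamma_k$, and
$\xi_\lambda$ is proportional to $r_k$.

We classify a harmonic $k\ne0$ by its \emph{order}
\begin{align}
w(k)=\min\{n:\ k=a_1+\dots+a_n,\ Z_{a_1}\cdots Z_{a_n}\ne0\},
\end{align}
where the $a_i$ are integers of either sign and $\min\emptyset=\infty$. We set
\begin{align}
\ell=\max\{w(k):\ (k,\lambda)\text{ is a mode}\}.
\end{align}
If $Z$ contains all harmonics, then $\ell=1$. If it contains exactly the odd
harmonics, every even harmonic has order two. For the canonical functions
$\sin\theta$ and $1-\cos\theta$, which arise near a Hopf bifurcation and a
saddle--node bifurcation on an invariant circle \cite{BMH}, we have $w(k)=|k|$.

When $w(k)\ge2$, the stimulus is absent from the linearized equation for
$\xi_\lambda$. Hence $\lambda$ remains an unstable eigenvalue under every
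feedback that vanishes and is differentiable at the asynchronous state, with or
without filters and delays.

The second assumption concerns the nonlinear response to a pulse. Let $\Phi_s$ be
the flow of $d\theta/ds=Z(\theta)$, and let $q_s=1/\Phi_s'$, where a prime denotes
$\partial_\theta$. For a mode $(k,\lambda)$, define
\begin{align}
G_\lambda(s)&=\Big\langle e^{\ii k\theta}q_s(\theta)\Big[\omega_\lambda
-Dq_s'(\theta)+\big\langle\Gamma(\Phi_s\theta-\Phi_s\phi)\big\rangle_\phi\Big]
\Big\rangle_\theta, \label{eq:G}\\
\omega_\lambda&=\frac{\lambda+Dk^2}{\ii k}-\Gamma_k .
\end{align}
This function describes the effect of a kick of size $s$, a short gap, and a kick
of size $-s$. We show in Appendix~\ref{app:G} that $G_\lambda(s)=O(s^{w(k)})$. We
assume that the leading coefficient does not vanish.

\medskip\noindent\textbf{(H2)} We have $\ell<\infty$, and for every mode the
derivative of $G_\lambda$ of order $w(k)$ at $s=0$ is nonzero.

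\begin{proposition}\label{prop:H2}
Assume (H1) and $\ell<\infty$, and let $(k,\lambda)$ be a mode with $k>0$.

(a) If $w(k)=1$, the condition in (H2) always holds.

(b) If $w(k)=2$, it is equivalent to
\begin{align}
\sum_aZ_aZ_{k-a}\Big[\ii a^2\omega_\lambda-Da^3+\ii a(2a-k)\Gamma_a
-\frac{k\lambda}4\Big]\ne0.
\end{align}

(c) If $Z$ is a constant plus a first harmonic, it always holds for $k\le2$. For
$k\ge3$, it is equivalent to
$\sum_{a=2}^k(-1)^a\binom{k-2}{a-2}\Gamma_a\ne0$.
\end{proposition}

The proof is given in Appendix~\ref{app:G}. As an example, take identical
oscillators with $Z=\sin\theta$ and
\begin{align}
\Gamma(\phi)=K\sin(\beta-\phi)+K_m\sin(\beta_m-m\phi),\qquad
K_m\cos\beta_m>2mD,
\end{align}
where $m\ge2$. If $K\cos\beta\ne2D$, then (H1) and (H2) hold for all but finitely
many values of $\omega$, and $\ell=m$. Thus every $\ell\ge2$ arises when one
harmonic is added to the coupling used in \cite{OK}.

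\subsection{Lower bound for arbitrary stimuli}

\begin{theorem}\label{thm:lower}
Assume (H1) and $\ell<\infty$. There are $\eta_0,c>0$ such that the following
holds for all large $N$, all $T\ge N$, every initial state, and every stimulus.

(a) $\overline{u^2+S^2}\ge cN^{-1/\ell}$.

(b) If $S\le\eta_0$ on $[0,T]$ with probability at least $1/2$, then
$\overline{u^2}\ge cN^{-1/\ell}$.

\noindent If $\ell=\infty$, both statements hold with any positive integer in
place of $\ell$.
\end{theorem}

The proof, given in Appendix~\ref{app:lower}, makes the following balance
precise. In unit time, noise displaces each unstable mode by an unpredictable
amount of order $N^{-1/2}$. A stimulus of size $\eps$ moves a mode of order
$\ell$ by only $O(\eps^\ell)$. Compensation therefore requires $\eps^2$ to be at
least of order $N^{-1/\ell}$.

\subsection{Pulse feedback that attains the bound}

We measure the amplitudes $\xi_\lambda$ once in each period of a fixed length
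$T_1$. With $t$ counted from the last measurement, we apply
\begin{align}
u=\dot\sigma,\qquad
\sigma(t)=\sum_{n=1}^\ell\sum_j\Big(\frac{c_{nj}}{\tau_n}\Big)^{1/n}
p_n\Big(\frac{t-t_{nj}}{\tau_n}\Big). \label{eq:pulse}
\end{align}
The sum is finite. Each $p_n\ge0$ is a smooth bump supported in $(0,1)$ with
$\int p_n^n=1$, so every pulse of $u$ has zero net charge. The coefficients
$c_{nj}\ge0$ are piecewise linear, positively homogeneous functions of the
measured amplitudes of order $n$. These functions, the times $t_{nj}$, and the
widths $\tau_n$ are chosen in Appendix~\ref{app:upper}. None of them depends on
$N$.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $0<\eta\le\eta_0$. For all large $N$ and
$N\le T\le e^{cN}$,
\begin{align}
cN^{-1/\ell}\le P_N(T)\le CN^{-1/\ell}. \label{eq:main}
\end{align}
The upper bound is attained by the feedback \eqref{eq:pulse}, which also gives
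$\overline{S^2}\le CN^{-1/\ell}$.
\end{theorem}

No smallness of the coupling or of the frequency spread is required. A missing
harmonic thus does not prevent vanishing stimulation, but it raises the cost by a
power of $N$. For $Z=\sin\theta$, the onset of a two-cluster instability changes
the minimal power from order $N^{-1}$ to order $N^{-1/2}$.

\section{Optimal feedback parameters}

For $\ell=1$, the constant in Eq.~\eqref{eq:main} can be found exactly. Define a
vector $h$ and Hermitian matrices $\WW$ and $\Sigma$, indexed by all modes
$(k,\lambda)$ and $(k',\lambda')$, by
\begin{align}
h_\lambda=\frac{Z_k}{\Gamma_k},\qquad
\WW_{\lambda\lambda'}=\frac{h_\lambda h_{\lambda'}^*}{\lambda+\lambda'^*},\qquad
\Sigma_{\lambda\lambda'}=2Dk^2\delta_{kk'}\int\varphi_\lambda
\varphi_{\lambda'}^*\,dg .
\end{align}
The matrix $\WW$ is positive definite, because it is the Gram matrix of the
linearly independent functions $h_\lambda e^{-\lambda t}$ on $(0,\infty)$.

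\begin{theorem}\label{thm:const}
Assume (H1), $\ell=1$, and $0<\eta\le\eta_0$. Uniformly for $N\le T\le e^{cN}$,
\begin{align}
\lim_{N\to\infty}NP_N(T)=\tr(\WW^{-1}\Sigma).
\end{align}
The limit is attained by the linear feedback $u_\star=-h^\dagger\WW^{-1}\xi$.
\end{theorem}

The feedback $u_\star$ is real because the modes come in conjugate pairs. See
Appendix~\ref{app:const} for the proof.

Let us apply this result to identical oscillators with $\omega=1$,
$Z=\sin\theta$, and $\Gamma(\phi)=K\sin(\beta-\phi)$. Put
\begin{align}
\Lambda=-D+\frac K2\cos\beta,\qquad \Omega=1+\frac K2\sin\beta,
\end{align}
and suppose that $\Lambda>0$ and $\Omega\ne0$. The modes are
$\Lambda\pm\ii\Omega$. We have $\Sigma=8D|h_\lambda|^2\,\mathrm{Id}$ and
$\tr\WW^{-1}=4\Lambda(\Lambda^2+\Omega^2)/(|h_\lambda|^2\Omega^2)$, so
\begin{align}
P_N(T)\sim\frac{32D\Lambda}N\Big(1+\frac{\Lambda^2}{\Omega^2}\Big).
\end{align}
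With $r_1=Re^{\ii\Theta}$, the feedback $u_\star$ has the form
$ER\cos(\Theta-\delta)$ studied in \cite{OK}. The stability matrix is the one
found there, with $D$ in place of the Lorentzian width. Its trace is
$2\Lambda-\frac E2\cos\delta$, and its determinant is
$\Lambda^2+\Omega^2-\frac E2(\Lambda\cos\delta-\Omega\sin\delta)$. By
Eq.~\eqref{eq:mirror}, $u_\star$ places the eigenvalues at
$-\Lambda\pm\ii\Omega$. Hence
\begin{align}
\tan\delta=\frac\Lambda\Omega,\qquad
E=\frac{8\Lambda}{\cos\delta}=2E_{\rm hopf}(\delta),
\end{align}
where $E_{\rm hopf}=4\Lambda/\cos\delta$ is the Hopf threshold of \cite{OK}. In
this model, no nonlinear, delayed, or pulsatile design improves on their
feedback, so tuned, to leading order in $N$.

\section{Robustness of the scaling law}

\subsection{Harmonics that are small but nonzero}

A generic $Z$ has $\ell=1$. However, if some of its harmonics are small, the law
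obtained by neglecting them holds up to a large population size.

\begin{proposition}\label{prop:robust}
Let $Z$ satisfy (H1) and (H2) with $\ell\ge2$. Replace it in
Eq.~\eqref{eq:model} by $Z+\mu\tilde Z$, where $\tilde Z$ is a fixed smooth
function and $0<\mu\le1$. With constants independent of $\mu$,
Theorem~\ref{thm:lower} holds with the bound
$c\min\{N^{-1/\ell},\mu^{-2}N^{-1}\}$, and Eq.~\eqref{eq:main} holds whenever
$\mu\le cN^{-(\ell-1)/(2\ell)}$.
\end{proposition}

The proof is at the end of Appendix~\ref{app:upper}. For $\ell=2$, the law
$N^{-1/2}$ persists up to $N$ of order $\mu^{-4}$.

\subsection{Arbitrary initial states}

Theorem~\ref{thm:main} concerns the cost of maintaining asynchrony. The
bistability found in \cite{OK} shows that reaching it is a separate problem. We
solve this problem when the common frequency is large compared with the coupling,
the noise, and the frequency spread.

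\begin{theorem}\label{thm:global}
Assume (H1) and (H2), and suppose that $|Z|$ attains its maximum only on a set of
measure zero. Replace every $\omega_j$ by $\omega_0+\omega_j$. For each
sufficiently large $\omega_0$, there are $c,C>0$ such that, for all large $N$ and
every initial state,
\begin{align}
cN^{-1/\ell}\le\inf_u\limsup_{T\to\infty}\overline{u^2+S^2}\le CN^{-1/\ell}.
\end{align}
A single control law attains the upper bound for all initial states.
\end{theorem}

The strategy, analyzed in Appendix~\ref{app:global}, first brings the oscillators
close to quenching with a constant stimulus. There, phase diffusion is strongly
enhanced, as for a particle in a critically tilted periodic potential
\cite{Reimann}. We show that it is enhanced more than the coupling, so that the
population spreads out. The stimulus is then ramped down, and the pulse feedback
takes over.

\section{Conclusion and discussion}

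Under two nondegeneracy conditions, we determined how the least power needed to
keep noisy phase oscillators desynchronized scales with their number. The
exponent depends only on which harmonics are unstable and which are present in
the phase sensitivity function. If all unstable harmonics are present, linear
feedback is asymptotically optimal among all causal stimuli. If some are missing
but are sums of harmonics that are present, vanishing stimulation remains
possible at a higher cost. The gap within a charge-balanced pulse is then what
gives our feedback access to the missing modes.

Our study has several limitations. The proofs need $D>0$ and bounded frequencies,
so they do not cover the noiseless Lorentzian population of \cite{OK}. The
feedback laws use knowledge of the model and exact measurements of the
$\xi_\lambda$; the lower bounds apply equally to less informed controllers. We
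have not determined the constant for $\ell\ge2$, or the exponent when (H2) fails.
Finally, the resetting stimulus in Theorem~\ref{thm:global} is of order
$\omega_0$, and its use on limit-cycle oscillators would require an analysis of
the amplitude dynamics.

\appendix

\section{Derivation of the macroscopic equation and a linear estimate}
\label{app:setting}

Let $\mathcal V$ be the dual of the complex Sobolev space $H^1(I)$, with pairing
$z[\varphi]$. It is a Hilbert space that contains the finite measures on $I$.
Multiplication by $\omega$ is bounded on $\mathcal V$ and has spectrum $I$. Since
$H^1(I)$ embeds compactly in $C(I)$, we have
$e_N:=\|g_N-g\|_{\mathcal V}\to0$.

Let $\HH^s$ be the space of sequences $x=(z_k)_{k\ne0}$ in $\mathcal V$ with
$z_{-k}=z_k^*$ and finite norm
$\|x\|_s^2=\sum_k|k|^{2s}\|z_k\|_{\mathcal V}^2$. We write
$\|\cdot\|=\|\cdot\|_{-4}$. The state of the population is
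\begin{align}
z_k=\frac1N\sum_je^{\ii k\theta_j}\delta_{\omega_j},\qquad r_k=z_k[1].
\end{align}
It is bounded in $\HH^{-1}$ by a constant, and $S\le C\|x\|$. It\^o's formula
gives
\begin{align}
dx=(L_Nx+F)\,dt+dM,\qquad F=Q(x,x)+u\,(b_N+Bx), \label{eq:x}
\end{align}
where
\begin{align}
(L_Nx)_k&=(\ii k\omega-Dk^2)z_k+\ii k\Gamma_kr_kg_N,&
(b_N)_k&=\ii kZ_kg_N,\notag\\
Q(x,x')_k&=\ii k\sum_{a\ne0,k}\Gamma_ar_az'_{k-a},&
(Bx)_k&=\ii k\sum_{a\ne k}Z_az_{k-a},
\end{align}
and $dM_k=\ii k\sqrt{2D}N^{-1}\sum_je^{\ii k\theta_j}\delta_{\omega_j}dW_j$. We
define $L$ and $b$ by replacing $g_N$ with $g$. The rapid decay of $\Gamma_a$ and
$Z_a$ gives, for every $s$,
\begin{align}
\|Q(x,x')\|_{s-1}&\le C_sS(x)\|x'\|_s,& \|Bx\|_{s-1}&\le C_s\|x\|_s,\notag\\
\|(L_N-L)x\|_s&\le C_se_N\|x\|,& \|b_N-b\|_s&\le C_se_N. \label{eq:bounds}
\end{align}

A continuous Hilbert-space martingale that starts at zero and has quadratic
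variation at most $v$ exceeds $a$ in norm with probability at most
$Ce^{-ca^2/v}$. The same bound holds for a sum of independent centered vectors
whose squared sup norms add up to at most $v$ \cite{KaS,Pinelis}. The quadratic
variation of $M$ in $\HH^{-2}$ grows at a rate at most $C/N$. On any time
interval $J$ of fixed length, therefore,
\begin{align}
\zeta(J):=\sup_{s,t\in J}\|M(t)-M(s)\|_{-2},\qquad
\Prob\big(\zeta(J)>a\big)\le Ce^{-cNa^2}. \label{eq:tail}
\end{align}
For independent uniform initial phases, $\|x(0)\|$ obeys the same tail bound.

The operator $L$ acts on each harmonic separately. Its $k$th block is $-Dk^2$
plus an operator of norm $O(|k|)$. Thus the blocks with large $|k|$ decay like
$e^{-Dk^2t/2}$, and on bounded time intervals
\begin{align}
\|e^{tL}y\|_s\le C\|y\|_s,\qquad \|e^{tL}y\|_{s+1}\le Ct^{-1/2}\|y\|_s.
\label{eq:smooth}
\end{align}
Each block is a rank-one perturbation of an operator with spectrum on the line
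$\re\lambda=-Dk^2$. Its spectrum to the right of this line consists of the roots
of Eq.~\eqref{eq:disp}, counted with multiplicity. For a mode, the functional
$\psi_\lambda(x)=z_k[\varphi_\lambda]=\xi_\lambda$ satisfies
\begin{align}
\psi_\lambda(Lx)=\lambda\psi_\lambda(x),\qquad \psi_\lambda(b)=Z_k/\Gamma_k.
\end{align}
By (H1), the space splits into a finite-dimensional unstable subspace and a
stable subspace, which is the common kernel of the $\psi_\lambda$. For some
$\gamma>0$, the flow decays like $Ce^{-\gamma|t|}$ backward on the former and
forward on the latter. Since $L_N-L\to0$ in operator norm, $L_N$ has such a
splitting and satisfies Eq.~\eqref{eq:smooth}, with $C$ and $\gamma$ uniform for
large $N$.

For $n<\ell$, let $\Pi_n$ project onto the harmonics of order $n$, and let
$\Pi_\ell$ project onto all the others. We call $x_n=\Pi_nx$ the \emph{level} $n$
of $x$. These projections commute with $L$ and $L_N$, and $b$ and $b_N$ lie in
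level one. Subadditivity of $w$ gives
\begin{align}
\Pi_nQ(x_i,x_j)=0\ \text{ if }i+j<n,\qquad \Pi_nBx_j=0\ \text{ if }j+1<n.
\label{eq:grading}
\end{align}

Fix $t_0\in[0,T]$ and $0<\alpha\le\gamma/2$. For a function $y$ on $[0,T]$ and a
sequence $(a_j)_{0\le j<T}$, put
\begin{align}
|y|_\alpha=\sup_te^{-\alpha|t-t_0|}\|y(t)\|,\qquad
[a]_\alpha=\max_je^{-\alpha|j-t_0|}a_j .
\end{align}
By $[F]_\alpha$ and $[\zeta]_\alpha$ we mean the latter norm of the sequences
$\|F\|_{L^2(j,j+1;\HH^{-5})}$ and $\zeta([j,j+1])$.

\begin{lemma}\label{lem:lin}
Let $\Pi$ be the identity or one of the $\Pi_n$. For large $N$, almost surely,
\begin{align}
|\Pi x|_\alpha\le C\big([\Pi F]_\alpha+[\zeta]_\alpha+e^{-\alpha t_0}
+e^{-\alpha(T-t_0)}\big).
\end{align}
\end{lemma}

\begin{proof}
For $t\in[j,j+1]$, write $\Pi x(t)=e^{(t-j)L_N}\Pi x(j)+y(t)+y'(t)$, where $y$
and $y'$ are the responses to $\Pi F$ and $\Pi\,dM$. In $\HH^{-4}$ we have
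$(L_Ny,y)\le-\frac D2\|y\|_{-3}^2+C\|y\|^2$ and
$(\Pi F,y)\le\|\Pi F\|_{-5}\|y\|_{-3}$. Hence
$\|y(t)\|\le C\|\Pi F\|_{L^2(j,j+1;\HH^{-5})}$. With $M'=\Pi(M-M(j))$,
integration by parts gives
\begin{align}
y'(t)=M'(t)+\int_j^te^{(t-s)L_N}L_NM'(s)\,ds,\qquad
\|y'(t)\|\le C\zeta([j,j+1]). \label{eq:conv}
\end{align}
Iterate this representation forward from time $0$ on the stable subspace, and
backward from time $T$ on the unstable subspace. Since $x$ is bounded,
\begin{align*}
\|\Pi x(t)\|\le Ce^{-\gamma t}+Ce^{-\gamma(T-t)}
+C\big([\Pi F]_\alpha+[\zeta]_\alpha\big)\sum_je^{-\gamma|t-j|+\alpha|j-t_0|}.
\end{align*}
The last sum is at most $Ce^{\alpha|t-t_0|}$, and the claim follows.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The argument uses only that some mode lies in
level $\ell$, so it also covers the last statement of the theorem. Let
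$a_j^2=\int_j^{j+1}(u^2+S^2)\,dt$ in case (a), and $a_j^2=\int_j^{j+1}u^2dt$ in
case (b). We must bound $P=T^{-1}\sum_j\E a_j^2$ from below, and we may assume
that it is finite.

\emph{Step 1: the whole state.} By Eq.~\eqref{eq:bounds},
$\|F\|_{-5}\le C(S\|x\|+|u|)$. In case (a), this gives
$[F]_\alpha\le C[a]_\alpha$. In case (b), on the event that $S\le\eta_0$ on
$[0,T]$, it gives $[F]_\alpha\le C\eta_0|x|_\alpha+C[a]_\alpha$. Choose $\eta_0$
so small that the first term can be absorbed in Lemma~\ref{lem:lin}. In both
cases,
\begin{align}
|x|_\alpha\le C\big([a]_\alpha+[\zeta]_\alpha+e^{-\alpha t_0}
+e^{-\alpha(T-t_0)}\big). \label{eq:base}
\end{align}

Put $\alpha_n=2^{n-\ell-1}\gamma$ for $0\le n\le\ell$. By averaging over $t_0$,
we find a deterministic integer $t_0\in[T/3,2T/3]$ with
$\sum_je^{-2\alpha_0|j-t_0|}\E a_j^2\le CP$. Markov's inequality and
Eq.~\eqref{eq:tail} show that, with probability at least $3/4$,
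\begin{align}
[a]_{\alpha_0}\le\eps:=C\sqrt P,\qquad [\zeta]_{\alpha_0}\le\nu:=CN^{-1/2}.
\label{eq:good}
\end{align}
Thus Eqs.~\eqref{eq:base} and \eqref{eq:good} hold together on an event
$\mathcal G$ of probability at least $1/4$. We may assume $\eps\le1$. For large
$N$, we have $\nu\le1$, and the exponential terms in Eq.~\eqref{eq:base} are at
most $\nu$ because $T\ge N$.

\emph{Step 2: the individual levels.} We claim that, on $\mathcal G$,
\begin{align}
|x_m|_{\alpha_{n-1}}\le C\big(\eps^{\min(m,n)}+\nu\big),\qquad 1\le m,n\le\ell.
\label{eq:boot}
\end{align}
For $n=1$, this is Eq.~\eqref{eq:base}. Suppose that it holds for some $n$ and
all $m$. By Eq.~\eqref{eq:grading}, $\Pi_mF$ contains $Q(x_i,x_j)$ only for
$i+j\ge m$, contains $uBx_j$ only for $1+j\ge m$, and contains $ub_N$ only for
$m=1$. If $i,j\ge1$ and $i+j\ge m$, then
$\min(i,n)+\min(j,n)\ge\min(m,n+1)$. Since $\alpha_n=2\alpha_{n-1}$, we obtain
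\begin{align}
[\Pi_mF]_{\alpha_n}\le C\big(\eps^{\min(m,n+1)}+\nu\eps+\nu^2\big).
\label{eq:Fm}
\end{align}
Lemma~\ref{lem:lin} now gives Eq.~\eqref{eq:boot} for $n+1$. In particular,
Eq.~\eqref{eq:Fm} holds for $m=n=\ell$, where $\alpha_\ell=\gamma/2$.

\emph{Step 3: an unstable mode.} Take a mode $(k,\lambda)$ in level $\ell$. Since
the root is simple, Eq.~\eqref{eq:disp} with $g_N$ has a root
$\lambda_N\to\lambda$, and $\re\lambda_N\ge\gamma$. Let
$\psi(x)=z_k[\varphi_{\lambda_N}]$, so that $\psi L_N=\lambda_N\psi$. Define the
complex martingale
\begin{align}
Y_t=\psi(x(t_0))+\int_{t_0}^te^{-\lambda_N(s-t_0)}\,d\psi(M).
\end{align}
By Eq.~\eqref{eq:x},
\begin{align}
Y_T=e^{-\lambda_N(T-t_0)}\psi(x(T))
-\int_{t_0}^Te^{-\lambda_N(s-t_0)}\psi(\Pi_\ell F)\,ds .
\end{align}
Hence $|Y_T|\le\Delta:=C(\eps^\ell+\nu\eps+\nu^2)$ on $\mathcal G$.

We now show that no stimulus can concentrate $Y_T$ in a very small disk. Regard
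$Y$ as a planar martingale. Because $|e^{\ii k\theta_j}|=1$, the trace of its
quadratic variation is the deterministic function
\begin{align}
V(t)=\frac{2Dk^2}N\int|\varphi_{\lambda_N}|^2dg_N
\int_{t_0}^te^{-2\re\lambda_N(s-t_0)}ds,\qquad V(T)\ge\frac cN.
\end{align}
For $y\in\mathbb R^2$, let $H(v,y)=v^{-1/2}e^{-|y|^2/(2v)}$. The largest
eigenvalue of its Hessian in $y$ is $(|y|^2/v^2-1/v)H=2\partial_vH$. By It\^o's
formula, $H(\Delta^2+V(T)-V(t),Y_t)$ is therefore a supermartingale. Comparing
its expectations at $t_0$ and $T$ gives
\begin{align}
\frac14\le\Prob(|Y_T|\le\Delta)\le\frac{e^{1/2}\Delta}{\sqrt{V(T)}}
\le C\big(\sqrt N\eps^\ell+\eps+N^{-1/2}\big). \label{eq:anti}
\end{align}
For large $N$, this forces $\eps\ge cN^{-1/(2\ell)}$, that is,
$P\ge cN^{-1/\ell}$. \qed

\section{Construction and analysis of the pulse feedback}\label{app:upper}

\subsection{The leading-order system}

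Substitute $x_n=\eps^nX_n$ and $u=\eps U$ in Eq.~\eqref{eq:x}. By
Eq.~\eqref{eq:grading}, the drift contains no negative power of $\eps$. Dropping
the positive powers and the noise, and replacing $g_N$ by $g$, we obtain
\begin{align}
\dot X=f(X)+U\,(b+\mathsf BX), \label{eq:graded}
\end{align}
where
\begin{align}
f(X)=LX+\sum_{n=2}^\ell\sum_{i+j=n}\Pi_nQ(X_i,X_j),\qquad
\mathsf B=\sum_{n=2}^\ell\Pi_nB\Pi_{n-1}.
\end{align}
Each level solves a linear equation forced by the lower levels. For bounded $U$
and bounded initial data in $\HH^{-4}$, the solution is thus bounded in
$\HH^{-4}$ on any finite interval. By Eq.~\eqref{eq:smooth} and induction on the
level, it is also bounded in every $\HH^s$ on the part of that interval where
$t\ge1$. All pulses will be placed in $t\ge1$.

Since $\mathsf B$ is nilpotent, the flow of $b+\mathsf BX$ is the polynomial map
\begin{align}
\mathcal T_\sigma Y=e^{\sigma\mathsf B}Y
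+\sum_{p=1}^\ell\frac{\sigma^p}{p!}\mathsf B^{p-1}b .
\end{align}
For $U=\dot\sigma$, the substitution $X=\mathcal T_\sigma Y$ gives
$\dot Y=e^{-\sigma\mathsf B}f(\mathcal T_\sigma Y)$. Assign weight $1$ to
$\sigma$ and weight $m$ to $Y_m$. Level $n$ of the right-hand side is then
homogeneous of weight $n$, so
\begin{align}
\dot Y_n=LY_n+\sigma^nv_n+\sum_{p=0}^{n-1}\sigma^p
\mathcal P_{np}(Y_1,\dots,Y_{n-1}). \label{eq:Y}
\end{align}
Here $v_n=\Pi_ne^{-\mathsf B}f(\mathcal T_10)$ lies in every $\HH^s$, and the
$\mathcal P_{np}$ are polynomial maps that lose finitely many derivatives. We
have $X=Y$ outside the pulses. Appendix~\ref{app:G} shows that, for a mode of
order $n$,
\begin{align}
\psi_\lambda(v_n)=\frac{G_\lambda^{(n)}(0)}{n!\,\Gamma_k}. \label{eq:vG}
\end{align}
This number is nonzero by (H2).

\subsection{Choice of the pulses}

Fix a level $n$, and consider its modes with $k>0$. A level without modes
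receives no pulses. For any $t_*$, we claim that the vectors
$(e^{-\lambda t}\psi_\lambda(v_n))_\lambda$ with $t\ge t_*$ generate the whole
space of amplitudes as a convex cone. Otherwise, they lie in a closed half-space,
so that $\re\sum_\lambda y_\lambda e^{-\lambda t}\ge0$ for all $t\ge t_*$ and
some $y\ne0$. Among the nonzero terms, take those with the smallest
$\re\lambda$. By (H1), their sum is an exponential times a nonzero trigonometric
polynomial with mean zero. Such a polynomial lies below a fixed negative number
at arbitrarily large times, which is a contradiction.

Express each vector of a real basis, and its negative, as a finite nonnegative
combination of these vectors. This gives times $t_{nj}\ge1$ and piecewise linear,
positively homogeneous functions $c_{nj}(\xi)\ge0$ such that
\begin{align}
\xi_\lambda+\sum_jc_{nj}(\xi)e^{-\lambda t_{nj}}\psi_\lambda(v_n)=0
\end{align}
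for every mode of order $n$. Since $t_*$ is arbitrary, we may take all $t_{nj}$
distinct. For $y$ in level $n$ with amplitudes $\xi$, and $t>\max t_{nj}$, the
vector
\begin{align}
\mathcal K_n(t,y)=e^{tL}y+\sum_jc_{nj}(\xi)e^{(t-t_{nj})L}v_n
\end{align}
lies in the stable subspace. We can thus fix $T_1>1+\max t_{nj}$ such that
$\|\mathcal K_n(T_1,y)\|\le\|y\|/4$ for all $n$ and $y$.

\begin{lemma}\label{lem:box}
There are widths $\tau_n>0$ and radii $d_n>0$ with the following property. Under
the feedback \eqref{eq:pulse}, the solutions of Eq.~\eqref{eq:graded} satisfy
$\sup\|X_n(T_1)\|<d_n/2$ for every $n$. The supremum is over the box of initial
data with $\|X_m(0)\|\le d_m$ for all $m$.
\end{lemma}

\begin{proof}
We choose the constants in the order $d_1,\tau_1,d_2,\tau_2,\dots$, always
keeping the pulses disjoint and inside $[1,T_1]$. The induction hypothesis is
that the claim holds for the levels below $n$ when only the pulses of those
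levels are applied. It is empty for $n=1$.

With only these pulses, the forcing in Eq.~\eqref{eq:Y} for level $n$ does not
depend on $X_n(0)$. Its contribution to $Y_n(T_1)$ is bounded by a constant $C_n$
on the box of the lower levels. Choose $d_n>4C_n$.

Now add the pulses of level $n$. Their coefficients $c_{nj}$ are bounded on the
box. Over these pulses,
\begin{align}
\int|\sigma|^p\,dt=O(\tau_n^{1-p/n})=O(\tau_n^{1/n})\qquad
\text{for }1\le p<n. \label{eq:short}
\end{align}
The equations for the levels $m<n$ contain only powers $\sigma^p$ with $p<n$, and
the solution is smooth for $t\ge1$. By induction on $m$, the new pulses change
$Y_m$ by $O(\tau_n^{1/n})$ in every $\HH^s$, uniformly in time and on the box.

In the equation for level $n$, the only new contribution that survives as
$\tau_n\to0$ comes from $\sigma^nv_n$. On the $j$th new pulse, $\sigma^n$ is
nonnegative and has integral $c_{nj}$. Hence $Y_n(T_1)$ converges uniformly to
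$\mathcal K_n(T_1,X_n(0))$ plus the earlier contribution. The norm of the limit
is at most $d_n/4+C_n<d_n/2$. All the inequalities are strict, so a sufficiently
small $\tau_n$ completes the induction.
\end{proof}

\subsection{Return to the finite population}

Define $\rho(x)=\max_n(\|x_n\|/d_n)^{1/n}$ and $\kappa=(3/4)^{1/\ell}<1$.

\begin{lemma}\label{lem:step}
There are $\eps_*,C_0>0$ such that the following holds almost surely, for large
$N$, under the feedback \eqref{eq:pulse}. If $0<\eps\le\eps_*$,
$\rho(x(0))\le\eps$, and $C_0\zeta([0,T_1])\le\eps^\ell$, then
\begin{align}
\rho(x(T_1))\le\kappa\eps,\qquad |u|+\|x\|\le C\eps\ \text{ on }[0,T_1].
\end{align}
\end{lemma}

\begin{proof}
Put $X_n=\eps^{-n}x_n$ and $U=u/\eps$. Then $X(0)$ lies in the box. By
homogeneity, $U$ is exactly the feedback \eqref{eq:pulse} computed from $X(0)$,
so it is bounded. Let $X^0$ solve Eq.~\eqref{eq:graded} with the same $U$ and the
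same initial value.

As long as $\|X-X^0\|\le1$, the drift terms dropped in Eq.~\eqref{eq:graded} are
$O(\eps+e_N)$ in $\HH^{-5}$. As in Eq.~\eqref{eq:conv}, the response to the
rescaled noise is at most $C\eps^{-\ell}\zeta([0,T_1])\le C/C_0$. By
Eqs.~\eqref{eq:bounds} and \eqref{eq:smooth},
\begin{align}
\|X-X^0\|(t)\le C\big(\eps+e_N+C_0^{-1}\big)
+C\int_0^t\frac{\|X-X^0\|(s)}{\sqrt{t-s}}\,ds. \label{eq:gron}
\end{align}
The singular Gronwall inequality \cite{Henry} and continuity give
$\|X-X^0\|\le C(\eps+e_N+C_0^{-1})$ on $[0,T_1]$, provided that this bound is
less than one. For small $\eps_*$ and large $C_0$ and $N$, Lemma~\ref{lem:box}
yields $\|X_n(T_1)\|\le3d_n/4$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}(b). For the upper bound, decrease
$\eps_*$ so that Lemma~\ref{lem:step} guarantees $S\le\eta$. Let $\zeta_i$ be the
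value of $\zeta$ on the $i$th period, and set
\begin{align}
\eps_1=\max\{\rho(x(0)),(C_0\zeta_1)^{1/\ell}\},\qquad
\eps_i=\max\{\kappa\eps_{i-1},(C_0\zeta_i)^{1/\ell}\}. \label{eq:rec}
\end{align}
Let $\mathcal G$ be the event that $\rho(x(0))\le\eps_*$ and that
$C_0\zeta_i\le\eps_*^\ell$ in all periods that meet $[0,T]$. By
Eq.~\eqref{eq:tail}, its complement has probability at most $CTe^{-cN}$. This is
exponentially small for $T\le e^{cN/2}$.

On $\mathcal G$, Lemma~\ref{lem:step} applies in each period with $\eps=\eps_i$,
so the constraint in Eq.~\eqref{eq:PN} holds. For $p>0$,
\begin{align}
\eps_i^p\le\kappa^{p(i-1)}\rho(x(0))^p
+\sum_{j\le i}\kappa^{p(i-j)}(C_0\zeta_j)^{p/\ell}. \label{eq:sum}
\end{align}
We have $\rho(x)\le C\|x\|^{1/\ell}$ for states of the population, and $u$ and
$x$ are bounded off $\mathcal G$. The tail bounds for $\zeta_j$ and $x(0)$
therefore give
\begin{align}
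\E\big(|u(t)|+\|x(t)\|\big)^p\le C_pN^{-p/(2\ell)},\qquad t\le T.
\label{eq:mom}
\end{align}
The case $p=2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Keep the levels defined by $Z$. The perturbation adds to $F$ a term of norm at
most $C\mu|u|$ in $\HH^{-5}$. In Appendix~\ref{app:lower}, this adds $C\mu\eps$
to Eqs.~\eqref{eq:boot} and \eqref{eq:Fm}, and hence $C\sqrt N\mu\eps$ to
Eq.~\eqref{eq:anti}. The lower bound follows. In Eq.~\eqref{eq:gron}, it adds
$C\mu\eps^{1-\ell}$. Under the stated condition on $\mu$, this term is small for
$\eps\ge N^{-1/(2\ell)}$. It thus suffices to include $N^{-1/(2\ell)}$ in each
maximum in Eq.~\eqref{eq:rec}, which preserves Eq.~\eqref{eq:mom}.
\end{proof}

\section{Evaluation of the response to a pulse}\label{app:G}

The vector field $b+Bx$ describes the transport of the phases by $Z$. Its flow
takes $x=0$ to the state $x^s$ in which each frequency class has the density
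$\varrho$ given by $\varrho\circ\Phi_s=q_s$. Likewise, $e^{-sB}$ is the
push-forward by $\Phi_{-s}$. Put
\begin{align}
v(s)=e^{-sB}\big[Lx^s+Q(x^s,x^s)\big].
\end{align}
In the Taylor expansion of $v(s)$, each power of $s$ comes with one factor $b$ or
$B$. By Eq.~\eqref{eq:grading}, level $n$ is reached only with at least $n$ such
factors. With exactly $n$ factors, only the terms retained in
Eq.~\eqref{eq:graded} contribute. Thus $\Pi_nv(s)=s^nv_n+O(s^{n+1})$.

The bracket in $v(s)$ consists of the Fourier coefficients of
$-\partial_\theta\mathcal J$, where
$\mathcal J=(\omega+\Gamma*\varrho)\varrho-D\varrho'$ is the flux. We pair
$-\partial_\theta\mathcal J$ with $e^{\ii k\Phi_{-s}(\theta)}$, integrate by
parts, and change variables. Using $\varrho'\circ\Phi_s=q_sq_s'$, we find that
the $k$th harmonic of $v(s)$ is
\begin{align}
\ii k\Big\langle e^{\ii k\theta}q_s\Big[\omega-Dq_s'
+\big\langle\Gamma(\Phi_s\theta-\Phi_s\phi)\big\rangle_\phi\Big]
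\Big\rangle_\theta\,g(d\omega).
\end{align}
The coefficient of $g$ is affine in $\omega$. By Eq.~\eqref{eq:disp},
$\int\varphi_\lambda dg=1/(\ii k\Gamma_k)$ and
$\int\omega\varphi_\lambda dg=\omega_\lambda/(\ii k\Gamma_k)$. Hence
$\psi_\lambda(v(s))=G_\lambda(s)/\Gamma_k$. This proves Eq.~\eqref{eq:vG} and
$G_\lambda(s)=O(s^{w(k)})$.

\begin{proof}[Proof of Proposition~\ref{prop:H2}]
(a) We have $v_1=Lb$, so $\psi_\lambda(v_1)=\lambda Z_k/\Gamma_k\ne0$.

(b) We have $v_2=\frac12L\mathsf Bb+\Pi_2Q(b,b)-\mathsf BLb$. With
$\mu_a=\ii a\omega-Da^2+\ii a\Gamma_a$, its $k$th harmonic is
\begin{align}
k\sum_aZ_aZ_{k-a}\Big[-\frac k4\mu_k-\ii a(k-a)\Gamma_a+a\mu_a\Big]g .
\end{align}
Up to a nonzero factor, $\psi_\lambda$ replaces $\omega$ by $\omega_\lambda$, and
then $\mu_k=\lambda$.

(c) For $1\le j\le\ell$, the $j$th harmonic of $\mathcal T_10$ is
$(\ii Z_1)^jg$. That of $f(\mathcal T_10)$ is $(\ii Z_1)^jy_jg$, where
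$y_j=\ii j\omega-Dj^2+\ii j\sum_{a=1}^j\Gamma_a$. The $k$th harmonic of $v_k$ is
therefore
\begin{align}
(\ii Z_1)^k\sum_{j=1}^k(-1)^{k-j}\binom kjy_j\,g .
\end{align}
The sum is a $k$th finite difference. For $k\ge3$, it equals
$\ii k\sum_{a=2}^k(-1)^{k-a}\binom{k-2}{a-2}\Gamma_a$. For $k=2$, it equals
$2(\ii\Gamma_2-D)$. The latter is nonzero, because Eq.~\eqref{eq:disp} with $k=2$
and $\re\lambda>0$ forces $|\Gamma_2|>2D$.
\end{proof}

\section{Derivation of the exact constant}\label{app:const}

We prove Theorem~\ref{thm:const}. Let $A$ be the diagonal matrix of all the
$\lambda$. By Eqs.~\eqref{eq:x} and \eqref{eq:bounds}, the vector of amplitudes
obeys
\begin{align}
d\xi=(A\xi+hu+\mathcal R)\,dt+d\psi(M),\qquad
|\mathcal R|\le C(\|x\|+e_N)(\|x\|+|u|).
\end{align}
The covariance rate of the noise is $\Sigma_t/N$, where
$(\Sigma_t)_{\lambda\lambda'}=2Dkk'z_{k-k'}[\varphi_\lambda\varphi_{\lambda'}^*]$
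and $z_0=g_N$. Thus $|\Sigma_t-\Sigma|\le C(\|x\|+e_N)$.

Let $V=N\xi^\dagger\WW^{-1}\xi$. Its quadratic variation grows at a rate at most
$CV$. Since $A\WW+\WW A^\dagger=hh^\dagger$, its drift is
\begin{align}
N(u-u_\star)^2-Nu^2+\tr(\WW^{-1}\Sigma_t)
+2N\re\big(\xi^\dagger\WW^{-1}\mathcal R\big). \label{eq:drift}
\end{align}

\emph{Lower bound.} It suffices to consider a sequence of stimuli that satisfy
the constraint in Eq.~\eqref{eq:PN} and have $N\overline{u^2}$ bounded. Evaluate
Eq.~\eqref{eq:base} at $t=t_0$, square it, and average over $t_0$. The constraint
fails with probability at most $1/N$, and $T\ge N$, so
\begin{align}
\overline{\|x\|^2}\le C\big(\overline{u^2}+1/N\big)=O(1/N).
\end{align}
Hence $\overline V$ is bounded and $\sqrt N\,\overline{|\mathcal R|}\to0$.

For $H>0$, let $\chi(V)=HV/(H+V)$. Then $0\le\chi\le H$,
$0\le1-\chi'\le\min\{1,2V/H\}$, $|\chi''|\le2/H$, and $\sqrt V\chi'\le\sqrt H$.
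It\^o's formula for $\chi(V)$ and Eq.~\eqref{eq:drift} give
\begin{align}
N\overline{u^2}\ge\tr(\WW^{-1}\Sigma)-\frac{C\overline V}H
-C\big(\overline{\|x\|}+e_N\big)-C\sqrt{HN}\,\overline{|\mathcal R|}-\frac HT .
\end{align}
Let $N\to\infty$ and then $H\to\infty$.

\emph{Upper bound.} For $u=u_\star$, the linearized equation for $\xi$ has the
matrix
\begin{align}
A-hh^\dagger\WW^{-1}=-\WW A^\dagger\WW^{-1}, \label{eq:mirror}
\end{align}
whose eigenvalues are $-\lambda^*$. The stable part of $x$ is forced only by
$u_\star$, so the linearized closed loop is exponentially stable. Choose $T_1$ so
that its solution operator has norm less than $1/2$. The proof of
Lemma~\ref{lem:step} then applies with $\ell=d_1=1$ and with $X^0$ the solution
of this linear closed loop. So does the proof of Theorem~\ref{thm:main}. In
particular, the constraint in Eq.~\eqref{eq:PN} and Eq.~\eqref{eq:mom} hold.

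By Eq.~\eqref{eq:mom}, $\E V$ is bounded and
$N\E|\xi||\mathcal R|\le C(N^{-1/2}+e_N)$. Averaging Eq.~\eqref{eq:drift} over
$[0,T]$ gives $N\overline{u_\star^2}=\tr(\WW^{-1}\Sigma)+o(1)$. \qed

\section{Desynchronization from an arbitrary initial state}\label{app:global}

We prove Theorem~\ref{thm:global}. The frequency shift replaces each $\lambda$ by
$\lambda+\ii k\omega_0$. For large $\omega_0$, it preserves (H1) and $\ell$, so
the lower bound follows from Theorem~\ref{thm:lower}(a). For the upper bound, we
define $x$ with the unshifted $\omega_j$. Note that $\|x\|$ and $S$ are invariant
under a common rotation of the phases.

\emph{Step 1: a basin independent of $\omega_0$.} Let $\chi\ge0$ be smooth and
$2\pi$-periodic with mean one. Compute the feedback \eqref{eq:pulse} of the
unshifted model from the phases $\theta_j-\omega_0t$, and multiply it by
$\chi(\omega_0t)$. These phases obey Eq.~\eqref{eq:model} with $Z$ replaced by
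\begin{align}
Z^t(\theta)=\chi(\omega_0t)Z(\theta+\omega_0t).
\end{align}
This function has no harmonics beyond those of $Z$, and its $\theta$-derivatives
are bounded uniformly in $\omega_0$. Its time average is
$\hat Z(\theta)=\langle\chi(\phi)Z(\theta+\phi)\rangle_\phi$, which tends to $Z$
in $C^\infty$ as $\chi$ concentrates at zero. By continuous dependence, we can
fix $\chi$ such that the conclusion of Lemma~\ref{lem:box} holds for $\hat Z$,
with the same pulses and the same box.

Repeat the proof of Lemma~\ref{lem:step}, with $X^0$ the leading-order solution
for $\hat Z$. Equation~\eqref{eq:gron} acquires the additional term
\begin{align}
\Big\|\int_0^te^{(t-s)L}U(s)\big[b^s-\hat b
+(\mathsf B^s-\hat{\mathsf B})X^0(s)\big]ds\Big\|,
\end{align}
where the superscript and the hat refer to $Z^s$ and $\hat Z$. The coefficients
$b^s-\hat b$ and $\mathsf B^s-\hat{\mathsf B}$ have period $2\pi/\omega_0$ and
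mean zero. Moreover, $U$ is smooth, and $X^0$ is smooth on the support of $U$,
uniformly on the box. Integration by parts shows that the term is
$O(1/\omega_0)$. Thus Lemma~\ref{lem:step} holds for all large $\omega_0$, with
$\eps_*$ independent of $\omega_0$.

\emph{Step 2: reaching the basin.}

\begin{lemma}\label{lem:reset}
For every $\eps>0$, there is a smooth function $v$ on $[0,1]$ with the following
property. For all large $\omega_0$ and every initial state, the stimulus
$u=\omega_0v(t)$ gives $\Prob(\|x(1)\|>\eps)\le C_\eps/N$.
\end{lemma}

\begin{proof}
Take $|v|<1/\max|Z|$ with $v(1)=0$, and put
\begin{align}
q(\theta,t)=\frac{\nu(t)}{1+v(t)Z(\theta)},\qquad
\Psi(\theta,t)=\int_0^\theta q(\phi,t)\,d\phi,
\end{align}
where $\nu(t)>0$ is fixed by $\langle q\rangle=1$. The new phases
$\vartheta_j=\Psi(\theta_j,t)$ coincide with $\theta_j$ at $t=1$. They obey
\begin{align}
d\vartheta_j=\big[\omega_0\nu+a+q\varpi_j\big]dt+\sqrt{2D}\,q\,dW_j,\qquad
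a=\partial_t\Psi+D\partial_\theta q,
\end{align}
where $\varpi_j=\omega_j+N^{-1}\sum_m\Gamma(\theta_j-\theta_m)$ is bounded
independently of $v$. The mean of a function $y$ with respect to $\vartheta$ is
$\langle qy\rangle$.

Fix $k\ne0$, and let
$y_j=\exp\big(\ii k[\vartheta_j-\int_0^t(\omega_0\nu+\langle qa\rangle)ds]\big)$.
Then
\begin{align}
dy_j=y_j\big[-Dk^2\langle q^3\rangle+\ii kq\varpi_j+\tilde a\big]dt
+\ii k\sqrt{2D}\,qy_j\,dW_j, \label{eq:yj}
\end{align}
where $\tilde a=\ii k(a-\langle qa\rangle)-Dk^2(q^2-\langle q^3\rangle)$ has mean
zero in $\vartheta$.

Let $\phi(\vartheta,t)$ be smooth with mean zero in $\vartheta$, and let $\phi_1$
be a smooth periodic primitive of $\phi/\nu$. It\^o's formula for
$\phi_1(\vartheta_j,t)y_j$ gives
\begin{align}
\int_0^1\phi(\vartheta_j,t)y_j\,dt=O(1/\omega_0)+\int_0^1O(1)\,dW_j,
\label{eq:avg}
\end{align}
with deterministic bounds. The same holds with $y_j$ replaced by one.

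Solve Eq.~\eqref{eq:yj} with the integrating factor
$\mathcal E(t)=\exp(-Dk^2\int_t^1\langle q^3\rangle ds)$. Treat the term with
$\tilde a$ by Eq.~\eqref{eq:avg}. Bound the term with $\varpi_j$ by
$C|k|\int\mathcal Eq\,dt$, and apply Eq.~\eqref{eq:avg}, without $y_j$, to
$\mathcal E(q-\langle q^2\rangle)$. Summing over $j$, we obtain
\begin{align}
\|z_k(1)\|_{\mathcal V}\le C\Big[\mathcal E(0)
+|k|\int_0^1\mathcal E\langle q^2\rangle\,dt\Big]+\frac{C'}{\omega_0}+\Xi,
\qquad \E\,\Xi^2\le\frac{C'}N. \label{eq:zk}
\end{align}
Here $C$ is independent of $v$ and $k$, while $C'$ may depend on them. The term
$\Xi$ collects averages over $j$ of stochastic integrals with respect to the
independent $W_j$.

Let $v$ equal a constant $v_1$ on $[0,1-\tau]$, where $\tau\le1/2$, and then pass
monotonically to zero. Let $m=\langle q^2\rangle$ for $v=v_1$. Since
$\langle q\rangle=1$, the Cauchy--Schwarz inequality gives
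$\langle q^3\rangle\ge m^2$. The bracket in Eq.~\eqref{eq:zk} is therefore at
most
\begin{align}
e^{-Dm^2/2}+\frac1{Dm}+C(v_1)|k|\tau .
\end{align}
Let $\theta_*$ maximize $|Z|$, and let $v_1\to-1/Z(\theta_*)$. The limit of
$(1+v_1Z)^{-1}$ is not integrable, so $\nu\to0$. By the assumption on $Z$, we
have $q\to0$ almost everywhere. As $\langle q\rangle=1$, this forces
$m\to\infty$.

Choose $k_0$ so that the harmonics with $|k|>k_0$ contribute at most $\eps/2$ to
$\|x\|$ in every state. Then choose $v_1$, $\tau$, and a lower bound for
$\omega_0$, in this order, so that the deterministic terms in Eq.~\eqref{eq:zk}
with $|k|\le k_0$ contribute at most $\eps/4$. Chebyshev's inequality completes
the proof.
\end{proof}

\emph{Step 3: repetition.} Choose $\eps$ so that $\|x\|\le\eps$ implies
$\rho(x)\le\eps_*$, and fix $\omega_0$ large enough for Steps 1 and 2. Apply the
stimulus of Lemma~\ref{lem:reset}, follow it by $N$ periods of the feedback of
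Step 1, and repeat this cycle forever.

Condition on the state at the start of a cycle. The probability that the reset
fails, or that $C_0\zeta_i>\eps_*^\ell$ in some period, is at most $C/N$. In that
case, the integral of $u^2+S^2$ over the cycle is at most $CN$. Otherwise, it is
at most $C+C\sum_i\eps_i^2$, whose expectation is at most $C+CN^{1-1/\ell}$ by
Eq.~\eqref{eq:sum}. Each cycle has length at least $N$, so
$\limsup_{T\to\infty}\overline{u^2+S^2}\le CN^{-1/\ell}$. \qed

\end{document}
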